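# Inferring Information Cascades Nearly as Well as Any Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that reconstruct a cascade from partial observations are judged by precision and recall, but their guarantees concern the weight of a tree. We study accuracy itself, under the independent cascade model. We compare efficient algorithms that see uniformly random infected nodes with a *rival* that sees any $K$ bits about the cascade and has unlimited computing power. (a) On every directed network, for cascades of bounded depth, $O(K\log n)$ random reports suffice to match the rival's recall up to $\varepsilon$. Constant precision stays constant, and precision near one stays near one. (b) With $K^{O(\log(1/\varepsilon))}$ reports, an efficient algorithm comes within $\varepsilon$ of the rival's Bayes-optimal squared error. (c) Under the sparse noisy parity assumption, this exponent is optimal up to a constant factor. (d) On every undirected network, at any depth, linear regression comes within $\varepsilon$ of the Bayes-optimal error using $O(\varepsilon^{-3}\sqrt{Km})$ reports, where $m$ is the expected cascade size.

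## I. Introduction

When information or a disease spreads through a network, usually only some of the affected nodes are reported. Zong, Wu, Singh and Yan [1] proposed to infer the rest by computing a light *consistent tree*, which joins the source to the reported nodes and respects their time stamps. They proved hardness and approximation results for its weight. They then tested their methods by hiding nodes of real cascades, mostly of small depth, and measuring precision and recall. No theorem links the weight to these measures, and the two can be far apart.

**Example 1.** A source reaches each of $N$ hubs with probability $k/N$. Each hub surely reaches a large audience, and the audiences may overlap. A minimum consistent tree contains only the source, the reported nodes and some hubs, so its recall is about the reporting rate. Yet $O(k\log N)$ bits describe the whole cascade, and a comparable number of random reports determines almost all of it.

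A general network has no visible layer of hubs. The best estimator uses the posterior distribution, which is hard to compute in the worst case. We therefore ask: *whenever a cascade can be inferred accurately from little information, can it be inferred efficiently from a few random reports?*

**Contributions.** We answer this question without assumptions on degrees, cycles or edge probabilities.

(a) We define a benchmark in Section II. The rival may use time stamps, well-placed monitors or adaptive tests. Only the entropy $K$ of its observation is limited.

(b) For directed networks and bounded depth, we match the rival's recall with $O(K\log n)$ reports while controlling precision (Section III). If the rival itself uses random time-stamped reports, we need $O(\log^2 n)$ times as many. Up to this factor, neither partial nor almost exact recovery has a gap between what is possible and what is efficient.

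(c) We determine the cost of matching the rival's squared error to within $\varepsilon$ (Section IV). For fixed depth, $K^{O(\log(1/\varepsilon))}$ reports suffice. Under a standard assumption, $K^{\Omega(\log(1/\varepsilon))}$ are necessary already at depth three.

(d) For undirected networks we remove the bound on depth, and show that a linear predictor suffices (Section V).

Our algorithms receive more data than the rival, and our constants are large. The results are theoretical, and we report no experiments.

**Related work.** Three lines of work are relevant.

*Tree-based inference.* The closest work is [1]. Later formulations use order-respecting Steiner trees [3] and maximum-likelihood cascades under pooled tests [4]. Their approximation ratios bound an objective value rather than the overlap with the true cascade. Sadikov et al. [5] estimate global properties such as size and depth.

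*Bayesian inference.* Belief propagation [6] is conjectured to be optimal on sparse random graphs for a wide range of parameters [7]. Approximating the likelihood of an epidemic snapshot is NP-hard [8]. The probability of reaching one node can be approximated in polynomial time [9]. Sridhar, Routtenberg and Poor [10] give accuracy guarantees on bounded-degree networks from a time series of noisy tests. We know of no earlier efficient algorithm whose accuracy is comparable to that of the best estimator on arbitrary networks.

*Techniques.* Lemma 1 adapts the robust-sunflower closure of Rossman [11] to paths. Lemma 2 follows the idea that upper-tail events are caused by small seeds [12], and Lemma 3 is a noise-tolerant form of Haussler's greedy learner [13]. Lemma 4 uses the two-copy reduction of [14], and Lemma 5 is a simple form of global hypercontractivity [15]. Deriving hardness of learning from random local constraints is a known method [16]. Section V applies Marton's coupling [17] along an exploration; compare [18].

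## II. Observations and Estimators

**Diffusion graph.** A network $G=(V,E,p)$ has $n\ge3$ nodes, a known source $s$, and a probability $p_e$ on each edge. In a *configuration* $\omega$, each edge is *open* independently with probability $p_e$. For a set or sequence $\sigma$ of distinct edges, let $p(\sigma)=\prod_{e\in\sigma}p_e$. We call $\sigma$ open if all its edges are open.

**Cascades.** Node $v$ is infected at time $T(v)=\mathrm{dist}_\omega(s,v)$, its distance from $s$ along open edges. This is the independent cascade model [2]. The cascade of depth $D$ is $C=\{v:T(v)\le D\}$. For $D=\infty$ it is the set of all reachable nodes. We write $f\in\{0,1\}^V$ for its indicator and $m=\mathbb E|C|\ge1$.

**Partial observation.** Under *reporting at rate* $\rho$, each node of $C$ is reported independently with probability $\rho$. This corresponds to uncertainty $1-\rho$ in [1]. A *$k$-sample* consists of $|C|$ and $k$ independent uniform nodes of $C$.

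**Rivals.** A rival observes a discrete random variable $X$, jointly distributed with $\omega$ in any way, and outputs any function of $X$. It has *budget* $K\ge1$ if the entropy of $X$, in nats, is at most $K$.

For instance, $k$ adaptive yes/no tests have budget $k$. Time-stamped reports at a rate $\rho_0\ge1/m$ form a subset of $n^2$ pairs with expected size $\rho_0m$, so they have budget $3\rho_0m\ln n$.

**Metrics.** For a random set $S$ and a random vector $\hat f$, let
$$\mathrm{prec}(S)=\frac{\mathbb E|S\cap C|}{\mathbb E|S|},\qquad \mathrm{rec}(S)=\frac{\mathbb E|S\cap C|}{m},\qquad \mathrm{loss}(\hat f)=\frac{\mathbb E\|f-\hat f\|_2^2}{m}.$$
Counts are pooled over cascades, as in [1]. That paper leaves out the reported nodes, which changes each expected count by at most $\rho m$. The least loss attainable from $X$ is $\mathrm{opt}(X)=\mathrm{loss}(\mathbb E[f\mid X])$.

**Tools.** We use three inequalities.

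*Harris* [19]. Two decreasing events are positively correlated. An increasing and a decreasing event are negatively correlated.

*Janson* [20]. Let $Z$ count the open members of an indexed family of edge sets. Let $\bar\Delta=\sum p(\tau\cup\tau')$, summed over ordered pairs of members that are equal or share an edge. Then $\Pr[Z\le\mathbb EZ/2]\le\exp(-(\mathbb EZ)^2/8\bar\Delta)$.

*Entropy.* If $X$ has budget $K$ and the random variables $\Phi_x$ satisfy $\mathbb Ee^{\Phi_x}\le1$ for each value $x$, then
$$\mathbb E\,\Phi_X\le K.\tag{1}$$
Indeed, with $P(x)=\Pr[X=x]$, Jensen's inequality gives $\mathbb E[\Phi_X+\ln P(X)]\le\ln\sum_xP(x)\,\mathbb Ee^{\Phi_x}\le0$.

## III. Cascades as Unions of Blocks

**Theorem 1.** *Fix $D<\infty$ and $\alpha,\varepsilon\in(0,1)$. There are constants $c,\eta>0$, and for each case below a randomized algorithm running in time $c\,n^{O(D)}$, with the following property. On any directed network, from reports at any rate $\rho$, the algorithm outputs a set $\hat S$. For every rival $S$ whose budget satisfies $cK\ln n\le\rho m$:*

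*(a) If $\mathrm{prec}(S)\ge\alpha$, then $\mathrm{rec}(\hat S)\ge\mathrm{rec}(S)-\varepsilon$ and $\mathbb E|\hat S\setminus C|=O_D(\alpha^{-2}\varepsilon^{-4})\,m$.*

*(b) If $\mathrm{prec}(S)\ge1-\eta$, then $\mathrm{rec}(\hat S)\ge\mathrm{rec}(S)-\varepsilon$ and $\mathbb E|\hat S\setminus C|\le\varepsilon m$.*

If the rival has recall $r$, part (a) with $\varepsilon=r/2$ gives recall $r/2$ and precision $\Omega_D(\alpha^2r^5)$. Part (b) gives precision at least $1-\varepsilon/r$.

We compute from $G$ a list of node sets, called *blocks*. We show that $O(K)$ blocks of small total size cover almost everything the rival finds. A greedy scan then does nearly as well as these blocks.

### A. Reduced chains

An infected node may be reached by very many open paths. We first remove this redundancy.

Fix $0<\gamma\le1/(4D)$ and put $\gamma_\ell=\gamma(8D)^{\ell-D}$. Choose a set of triples $(u,w,\ell)$ with $1\le\ell\le D$, called *shortcuts*. It must contain every triple with $\Pr[\mathrm{dist}_\omega(u,w)>\ell]\le\gamma_\ell$, and only triples for which this probability is at most $2\gamma_\ell$. Simulation finds such a set except with probability $\varepsilon/n$, and failure changes each expected count by at most $\varepsilon$.

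A *chain* is a walk whose links are edges, of length one, or shortcuts $(u,w,\ell)$, of length $\ell$. A *run* is a sequence of consecutive links. A chain is *reduced* if no run, other than a single shortcut, has the endpoints and total length of a shortcut. Note the following.

- Repeatedly replacing such runs by shortcuts reduces any chain. This keeps its endpoints and length, and leaves a subsequence of its edges.
- Every run of a reduced chain is reduced.
- A reduced chain repeats no edge, since each $(u,u,\ell)$ is a shortcut.
- Each edge of a reduced chain has $p_e<1-\gamma_1$.

For a chain $\tau$, the notation $p(\tau)$ and the word *open* refer to its edges. An open chain is *valid* if each of its shortcuts $(u,w,\ell)$ has $\mathrm{dist}_\omega(u,w)\le\ell$. Given that the chain is open, such a shortcut fails with probability at most $2\gamma_\ell$, because opening edges only decreases distances.

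Let $\mathcal T_v$ be the set of reduced chains from $s$ to $v$ of length at most $D$.

**Lemma 1.** *There is $B$ with $1\le B\le(\ln(1/\gamma))^{O_D(1)}$ such that, for every node $v$ and every set $I$ of at most $D$ edges,*
$$\text{(i)}\ \sum_{\tau\in\mathcal T_v}p(\tau\setminus I)\le B,\qquad\text{(ii)}\ \sum_{\tau\in\mathcal T_v}p(\tau)\le B\Pr[v\in C].$$

*Proof.* Let $Z$ count the open reduced chains of length $\ell$ from $u$ to $w$, and let $W=\mathbb EZ$. We show by induction that $W\le B_\ell$ for all $u,w$, where $1=B_0\le B_1\le\cdots$.

First consider the chains that meet $I$. There are at most $(D+1)^D$ ways to specify which edges of $I$ occur at which positions. The rest of the chain consists of at most $D+1$ reduced runs, with prescribed endpoints and prescribed lengths below $\ell$. Hence these chains satisfy
$$\sum p(\tau\setminus I)\le A_\ell:=(D+1)^DB_{\ell-1}^{D+1}.\tag{2}$$
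In particular, $\bar\Delta\le(A_\ell+1)W$.

If $(u,w,\ell)$ is a shortcut, it is the only reduced chain, and $W=1$. Otherwise all shortcuts in these chains have length below $\ell$, so the expected number of open invalid chains is at most $2D\gamma_{\ell-1}W$. When $\mathrm{dist}_\omega(u,w)>\ell$, every open chain is invalid. The inequalities of Janson and Markov give
$$\gamma_\ell<\Pr[\mathrm{dist}_\omega(u,w)>\ell]\le e^{-W/(8(A_\ell+1))}+4D\gamma_{\ell-1}.$$
The last term is $\gamma_\ell/2$. So we may take $B_\ell=8(A_\ell+1)\ln(2/\gamma_\ell)$. Together with (2), summing over $\ell$ proves (i).

For (ii), take $(u,w)=(s,v)$. The number of valid chains is at most $Z$, has mean at least $W/2$, and is positive only if $v\in C$. Also $\mathbb EZ^2\le W^2+(A_\ell+1)W$. By Cauchy–Schwarz, $\Pr[v\in C]\ge W/(4(B_\ell+A_\ell+1))$. Sum over $\ell$. ∎

For a sequence $\sigma$ of at most $D$ distinct edges, possibly empty, define
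$$\psi_\sigma(v)=\sum_\tau p(\tau\setminus\sigma),\qquad\Lambda_v=\sum_{\sigma\text{ open}}\psi_\sigma(v).$$
Here $\tau$ ranges over the chains in $\mathcal T_v$ whose edge sequence begins with $\sigma$. An edge sequence has at most $D+1$ prefixes, so
$$\mathbb E\Lambda_v\le(D+1)B\Pr[v\in C].\tag{3}$$

### B. Seed paths

We next show that a few true infection paths account for what a rival can find.

Let $\mathcal P$ be a family of shortest open paths from $s$. Let $\varphi_v$ be the probability that an independent configuration $\omega'$ has $\mathrm{dist}_{\omega'}(h,v)\le D-T(h)$ for some $h$ that equals $s$ or lies on a path of $\mathcal P$.

**Lemma 2.** *For every rival $S$ of budget $K$ and all $\lambda,\theta_0\in(0,1]$, there is a random such family $\mathcal P$, with paths of length at most $D$ and $\mathbb E|\mathcal P|\le\lambda m$, such that*

*(i) $\mathbb E|\{v\in S\cap C:\varphi_v\le\theta_0\}|\le2\theta_0\mathbb E|S|+K/\lambda$;*

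*(ii) $\mathbb E\sum_{v\in S}(1-\varphi_v)\le2\,\mathbb E|S\setminus C|+2K/\lambda$.*

*Proof.* Mark each node with probability $\lambda$, independently of everything else. Order the paths of length at most $D$, shorter paths first.

For each value $x$, define the following scan, whether or not $X=x$. Visit the nodes of $S(x)$ in a fixed order. At a marked node, reveal the first open path to it from $s$, or the fact that there is none. We take $\mathcal P$ to be the paths found by the scan for $x=X$. Then $\mathbb E|\mathcal P|\le\lambda m$.

Fix $x$. Let $\varphi_v^-\le\varphi_v$ be computed from the paths found before $v$. We claim that
$$\Pr[v\in C\mid\text{history before }v]\le\varphi_v^-.$$
The history says that the found paths are open and that a decreasing event holds. It also determines $T(h)$ on those paths. If $v\in C$, take the last node $h$ on a shortest open path to $v$ that equals $s$ or lies on a found path. Then $h$ reaches $v$ within $D-T(h)$ steps without using an edge of a found path. The existence of such an $h$ is an increasing event in the other edges, of prior probability at most $\varphi_v^-$. Harris's inequality proves the claim.

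Let $\xi_v$ indicate that $v$ is marked, $v\in C$ and $\varphi^-_v\le\theta_0$. Let $\xi'_v$ indicate that $v$ is marked and $v\notin C$. Given the history, $\xi_v$ has mean at most $\lambda\theta_0$, and $\xi_v'$ has mean at least $\lambda(1-\varphi_v^-)$. By successive conditioning, both
$$\Phi_x=\sum_{v\in S(x)}(\xi_v-2\lambda\theta_0)\quad\text{and}\quad\Phi'_x=\sum_{v\in S(x)}\Big(\frac\lambda2(1-\varphi_v^-)-\xi'_v\Big)$$
have exponentials of mean at most one. Apply (1) to each. The mark of $v$ is independent of $\omega$, $X$ and the other marks, so at $x=X$,
$$\mathbb E\sum_{v\in S}\xi_v=\lambda\,\mathbb E|\{v\in S\cap C:\varphi_v^-\le\theta_0\}|,\qquad\mathbb E\sum_{v\in S}\xi'_v=\lambda\,\mathbb E|S\setminus C|.$$
Both statements follow from $\varphi_v^-\le\varphi_v$. ∎

Let $\Sigma$ consist of the empty sequence and all edge subsequences of the paths in $\mathcal P$. Its members are open, it is closed under prefixes, and $\mathbb E|\Sigma|\le1+2^D\lambda m$.

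Suppose the event defining $\varphi_v$ occurs. Follow a seed path to $h$, continue to $v$ in $\omega'$, and reduce this chain. We obtain:

$(*)$ For some $\sigma\in\Sigma$ and some $\tau\in\mathcal T_v$ beginning with $\sigma$, the edges $\tau\setminus\sigma$ are open in $\omega'$.

In particular, $\varphi_v\le\sum_{\sigma\in\Sigma}\psi_\sigma(v)$.

### C. Greedy covering algorithm

**Algorithm.** Procedure COVER takes a list of at most $n^{2D}$ blocks and constants $F,L>0$. Let $\hat u(U)$ be the number of reports in $U$ divided by $\rho$.

1. Set $\zeta=\min\{\varepsilon/10,F/L\}$, $\beta=10F/\varepsilon$ and $M=3(2D+3)\ln(10n/\varepsilon)/(\zeta\rho)$.
2. Give each block $A$ the cost $\mathrm{cost}(A)=(1+\zeta)|A|-\hat u(A)+M$.
3. Start from $\hat S=\emptyset$ and scan the blocks once. Add $A$ to $\hat S$ if $\hat u(A\setminus\hat S)\ge\mathrm{cost}(A)/\beta+10M/\varepsilon$.

**Lemma 3.** *Suppose that a random family $\mathcal A$ of blocks, with union $U$, satisfies*
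$$\mathbb E\sum_{A\in\mathcal A}|A\setminus C|\le Fm,\qquad\mathbb E\sum_{A\in\mathcal A}|A|\le Lm,\qquad\mathbb E|\mathcal A|\le J.$$
*If $\rho m\ge c'J\ln n$ for a suitable $c'=c'(D,F,L,\varepsilon)$, then $\mathbb E|\hat S\setminus C|\le(10F/\varepsilon+\varepsilon)m$ and $\mathbb E|\hat S\cap C|\ge\mathbb E|U\cap C|-\varepsilon m$.*

*Proof.* A binomial variable of mean $\mu$ deviates from it by more than $\zeta\mu+t$ with probability at most $2e^{-\zeta t/3}$. By a union bound, except with probability $\varepsilon/(10n)$, every union $U'$ of $j$ blocks satisfies
$$\big|\hat u(U')-|U'\cap C|\big|\le\zeta|U'\cap C|+jM,\tag{4}$$
for all $j$. Failure changes each expected count by at most $\varepsilon/10$, so assume (4). Then
$$|A\setminus C|\le\mathrm{cost}(A)\le|A\setminus C|+2\zeta|A|+2M.$$

If $j$ blocks are accepted, summing the acceptance rule gives
$$|\hat S\setminus C|/\beta+10jM/\varepsilon\le\hat u(V).$$
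Since $\mathbb E\hat u(V)=m$, this proves the first bound. It also gives $jM\le\varepsilon\hat u(V)/10$.

At the end, every block has $\hat u(A\setminus\hat S)\le\mathrm{cost}(A)/\beta+10M/\varepsilon$. Applying (4) to $U$ and to $\hat S$ gives
$$|U\cap C|-|\hat S\cap C|\le\sum_{A\in\mathcal A}\Big(\frac{\mathrm{cost}(A)}\beta+\frac{10M}\varepsilon+M\Big)+2\zeta|C|+jM.$$
In expectation this is at most $0.6\,\varepsilon m+JM(2/\beta+10/\varepsilon+1)$. The last term is at most $0.1\,\varepsilon m$ when $c'$ is large. ∎

*Correctness.* We now prove Theorem 1 with errors $O(\varepsilon)$. Rescaling $\varepsilon$ gives the statement. In both parts, $\mathcal A$ is the family of blocks $A_\sigma$ with $\sigma\in\Sigma$. We choose $\lambda=O(K/m)$, so $J=O(K)$. For large $c$, we then have $\lambda\le1$ and the rate condition of Lemma 3.

*Part (a).* Take
$$\gamma=\frac1{4D},\qquad\theta_0=\alpha\varepsilon,\qquad\lambda=\frac K{\varepsilon m},\qquad\theta=\frac{\varepsilon\theta_0^2}{(D+1)^3B^2}.$$
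The blocks are $A_\sigma=\{v:\psi_\sigma(v)\ge\theta\}$. By (3), we may take $F=L=(D+1)B/\theta$.

Fix $v$. Call $\sigma$ *light* if $\psi_{\sigma'}(v)<\theta$ for every prefix $\sigma'$ of $\sigma$, including $\sigma$ itself. Let $Y_v\le\Lambda_v$ be the sum of $\psi_\sigma(v)$ over the open light sequences. If $v\notin U$, every member of $\Sigma$ is light, so $Y_v\ge\varphi_v$.

We bound $\mathbb E[Y_v\mid I\text{ open}]$ for $|I|\le D$. Split a light sequence with $\psi_\sigma(v)>0$ as $\sigma_1\sigma_2$, where $\sigma_1$ ends at its last edge in $I$, or is empty if there is none. For fixed $\sigma_1$,
$$\sum_{\sigma_2}p(\sigma_2)\psi_{\sigma_1\sigma_2}(v)\le(D+1)\psi_{\sigma_1}(v)\le(D+1)\theta.$$
A nonempty $\sigma_1$ is the edge sequence of a reduced chain from $s$ to the head of an edge of $I$. So $\sum_{\sigma_1}p(\sigma_1\setminus I)\le1+DB$ by Lemma 1(i). Thus $\mathbb E[Y_v\mid I\text{ open}]\le(D+1)^2B\theta$. Expanding one factor of $Y_v^2$ and using (3),
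$$\mathbb EY_v^2\le(D+1)^2B\theta\;\mathbb EY_v\le\varepsilon\theta_0^2\Pr[v\in C].$$

Hence at most $\varepsilon m$ nodes have $Y_v>\theta_0$ in expectation. Since $\mathbb E|S|\le m/\alpha$, Lemma 2(i) shows that at most $3\varepsilon m$ nodes of $S\cap C$ have $\varphi_v\le\theta_0$ in expectation. So $\mathbb E|(S\cap C)\setminus U|\le4\varepsilon m$, and Lemma 3 finishes part (a).

*Part (b).* Choose $\gamma$ so small that $2D\gamma B\le\varepsilon^2$. This is possible because $B$ is polylogarithmic in $1/\gamma$. Put
$$R=\frac{(D+1)B}\varepsilon,\qquad\eta=\frac\varepsilon2e^{-R/\gamma_1},\qquad\lambda=\frac K{\eta m}.$$
The block $A_\sigma$ consists of the nodes $v$ for which some chain in $\mathcal T_v$ has edge sequence exactly $\sigma$. If $\sigma$ is open and $v\in A_\sigma\setminus C$, that chain is open and invalid. By Lemma 1(ii), we may take $L=B$ and $F=\varepsilon^2$.

Suppose $v\notin U$. Then every set $\tau\setminus\sigma$ in $(*)$ is nonempty, so $p(\tau\setminus\sigma)\le1-\gamma_1$. We have $1-t\ge e^{-t/\gamma_1}$ for $0\le t\le1-\gamma_1$. Harris's inequality therefore gives
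$$1-\varphi_v\ge\prod_{(\sigma,\tau)}\big(1-p(\tau\setminus\sigma)\big)\ge e^{-\Lambda_v/\gamma_1}.$$
By (3), at most $\varepsilon m$ nodes have $\Lambda_v>R$ in expectation. Since $\mathbb E|S\setminus C|\le2\eta m$, Lemma 2(ii) gives $\mathbb E\sum_{v\in S}(1-\varphi_v)\le6\eta m$. Therefore
$$\mathbb E|S\setminus U|\le\varepsilon m+6\eta e^{R/\gamma_1}m=4\varepsilon m.$$
Lemma 3 finishes part (b). ∎

*Complexity.* There are $(nD)^{O(D)}$ chains, so the blocks can be listed and scanned in the stated time. The algorithm never uses the rival or the seed paths.

## IV. Cascades as Combinations of Simulations

Theorem 1 can lose a constant factor in precision. We now ask for the rival's accuracy up to an additive $\varepsilon$.

**Theorem 2.** *For $D<\infty$ and $\varepsilon\in(0,1)$ there is $d=O(D^2+D\log(1/\varepsilon))$ with the following property. Given a directed network, a number $K\ge\ln n$ and a sample of size $(dK)^{O(d)}$, an algorithm running in time $(dKn)^{O(d)}$ achieves loss at most $\mathrm{opt}(X)+\varepsilon$ for every $X$ that takes at most $e^K$ values.*

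### A. Regression algorithm

**Algorithm.** The parameters $J$, $\delta$ and $k$ are set below.

1. Simulate $J$ configurations. Let $\mathcal D$ contain the indicator of every cascade obtained from one of them by changing at most $d$ edges.
2. Let $\mathcal B=\delta^{-1}\mathrm{conv}(\mathcal D\cup-\mathcal D)$.
3. Given the sample $v_1,\dots,v_k$, minimize $\|\phi\|^2-\frac{2|C|}k\sum_i\phi(v_i)$ over $\phi\in\mathcal B$. Clip the result to $[0,1]^V$.

For the analysis, treat edges with $p_e\in\{0,1\}$ as fixed. Every function of $\omega$ has an orthogonal expansion $F=\sum_Ic_I\prod_{e\in I}(\omega_e-p_e)$. Write $F^{\le d}$ for the terms with $|I|\le d$, and let $\nu_e=p_e(1-p_e)$. Let $\partial_IF$ be the alternating sum of $F$ over the $2^{|I|}$ settings of the edges in $I$. Then
$$\mathbb E(\partial_IF)^2=\sum_{I'\supseteq I}c_{I'}^2\prod_{e\in I'\setminus I}\nu_e.\tag{5}$$

**Lemma 4.** *For a suitable $d=O(D^2+D\log(1/\varepsilon))$, we have $\mathbb E\|f-f^{\le d}\|^2\le\varepsilon^2m$.*

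*Proof.* We use a consequence of Håstad's switching lemma [21, Ch. 4]. Under the uniform measure, a DNF of width $D$ has Fourier weight at most $t$ above degree $O(D\log(2/t))$.

Take independent configurations $\omega$ and $\omega'$. For $z\in\{\pm1\}^E$, let $g(z)$ be the value of $f(v)$ when each edge $e$ copies $\omega_e$ or $\omega'_e$ according to $z_e$. Then $g$ is a DNF of width at most $D$. If it is not identically zero, its mean is at least $2^{-D}$. So $\Pr[g\not\equiv0]\le2^D\Pr[v\in C]$.

Let $w_I=c_I^2\prod_{e\in I}\nu_e$ be the weights of $f(v)$. Substituting $\frac{\omega_e+\omega'_e}2+z_e\frac{\omega_e-\omega_e'}2$ into its expansion gives $\mathbb E\,\hat g(I')^2=\sum_{I\supseteq I'}2^{-|I|}w_I$. If $|I|>d$, at least half of its subsets have size above $d/2$. Hence
$$\sum_{|I|>d}w_I\le2\,\mathbb E\sum_{|I'|>d/2}\hat g(I')^2\le2^{D+1}t\,\Pr[v\in C].$$
Take $t=2^{-D-1}\varepsilon^2$ and sum over $v$. ∎

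**Lemma 5.** *If $P$ has degree at most $d$ and $\mathbb E(\partial_IP)^2\le a^2$ for all $|I|\le d$, then $(\mathbb EP^q)^{1/q}\le(2d^2q)^da$ for every even $q$.*

*Proof.* Expand $\mathbb EP^q$. A term vanishes if some edge occurs in exactly one of its $q$ monomials. An edge that occurs more often contributes at most $\nu_e$ in absolute value.

Let $h_j(e_1,\dots,e_j)=|c_{\{e_1,\dots,e_j\}}|$ for distinct edges, and zero otherwise. By (5), fixing any of its arguments leaves a function of $L^2(\nu)$-norm at most $\sqrt{d!}\,a$.

Group the terms by the degrees of the monomials and by which positions hold the same edge. There are at most $(d+1)^q(dq)^{dq}$ groups. Each is bounded by an integral of $h_{j_1}\cdots h_{j_q}$ against a power of $\nu$, in which every variable occurs in at least two factors.

Multiply the factors one at a time. Measure each partial product by its $L^2$-norm in the variables seen once, followed by the $L^1$-norm in those seen more often. Apply Cauchy–Schwarz in the variables that the new factor sees for the second time. This shows that each step multiplies the measure by at most $\sqrt{d!}\,a$. After the last step the measure equals the integral. Finally, $(d+1)\sqrt{d!}\le(2d)^d$. ∎

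*Correctness.* We may append $|C|$ to $X$, which then takes at most $e^{2K}$ values. Write $m_x$ for the size recorded in $x$. Let $q$ be the least even integer with $q\ge3K$, and put
$$\delta=\frac{\varepsilon}{3\cdot2^{d+1}(2d^2q)^d}.$$
By Hoeffding's inequality, $J=(2^dn/\delta)^{O(1)}$ simulations estimate every entry of every matrix $\mathbb E[\partial_If\,\partial_If^{\mathsf T}]$, $|I|\le d$, to within $\delta^2/n$, except with probability $\varepsilon/n$. Failure adds at most $\varepsilon$ to the loss. Fix simulations for which the estimates hold.

Let $b_x=\mathbb E[f\mid X=x]$, so $\|b_x\|^2\le m_x$. Let $\phi_x$ be the point of $\mathcal B$ nearest to $b_x$, and let $g_x=b_x-\phi_x$. For every $\phi\in\mathcal B$,
$$\langle g_x,\phi\rangle\le\langle g_x,\phi_x\rangle\le\|b_x\|^2/4.$$
Taking $\phi=0$ gives $\|g_x\|^2\le\langle g_x,b_x\rangle$, and so $\|g_x\|^2\le m_x$. Taking $\phi=\pm\chi/\delta$ gives $|\langle g_x,\chi\rangle|\le\delta m_x$ for all $\chi\in\mathcal D$.

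It follows that $|\langle g_x,\partial_If\rangle|\le2^d\delta m_x$ at each simulated configuration. Therefore
$$\mathbb E\langle g_x,\partial_If\rangle^2\le4^d\delta^2m_x^2+\|g_x\|_1^2\,\delta^2/n\le(2^{d+1}\delta m_x)^2.$$
By (5), truncating to degree $d$ preserves this bound. Lemma 5 shows that $P_x=\langle g_x,f^{\le d}\rangle/m_x$ has $\mathbb EP_x^q\le(\varepsilon/3)^q$. Since $P_x\le\varepsilon+\varepsilon(P_x/\varepsilon)^q$,
$$\mathbb E[m_XP_X]\le\varepsilon m+\varepsilon n\,e^{2K}3^{-q}\le2\varepsilon m.$$
Lemma 4 and Cauchy–Schwarz now give
$$\mathbb E\|g_X\|^2\le\mathbb E\langle g_X,f\rangle=\mathbb E[m_XP_X]+\mathbb E\langle g_X,f-f^{\le d}\rangle\le3\varepsilon m.$$
So $\mathrm{loss}(\phi_X)\le\mathrm{opt}(X)+3\varepsilon$.

The objective in step 3 estimates $\|f-\phi\|^2-|C|$. Given $C$, its largest error over $\mathcal B$ has expectation $O(|C|\delta^{-1}\sqrt{\ln(2|\mathcal D|)/k})$. With $k=\lceil\ln(2|\mathcal D|)/(\varepsilon\delta)^2\rceil$, the minimizer therefore has loss at most $\mathrm{loss}(\phi_X)+O(\varepsilon)$. Rescale $\varepsilon$.

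*Complexity.* We may assume $d\ge\log(1/\varepsilon)$. Then $k=(dK)^{O(d)}$ and $|\mathcal D|\le Jn^{2d}$. Step 3 is a convex quadratic program of size $(dKn)^{O(d)}$. This proves Theorem 2. ∎

### B. The exponent is optimal

**Sparse noisy parity assumption.** Let $x\in\mathbb F_2^N$ be uniform. An *equation* is a uniform $d$-subset $I\subseteq[N]$ together with the bit $\sum_{i\in I}x_i$, flipped with probability $1/4$. The assumption is that, for some $c_0\in(0,1)$ and every large constant $d$, no polynomial-time algorithm distinguishes $N^{c_0d}$ equations from equations with uniform bits with constant advantage.

This is the many-equation form of the hypotheses of Feige and Alekhnovich [22, 23]. Sum-of-squares lower bounds support it for every $c_0<1/2$ [24].

**Theorem 3.** *Under this assumption there is $c_1>0$ such that the following holds for every small $\varepsilon$. No polynomial-time algorithm achieves the guarantee of Theorem 2 for $D=3$ with a sample of size $K^{c_1\log(1/\varepsilon)}$, even when $X$ is itself a sample.*

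*Proof.* Let $d$ be the largest integer with $\varepsilon\le8^{-d}/300$. Put $N_d=\binom Nd$ and $W=N^{10d}$. The network has three layers.

- The source reaches each *literal* $(i,a)\in[N]\times\{0,1\}$ with probability $1/2$.
- For each $d$-set $I$ and each $a\in\{0,1\}^I$, a *clause* $(I,a)$ has edges of probability one from the literals $(i,1-a_i)$, $i\in I$.
- For each $I$ and each bit $r$, there is a group $(I,r)$ of $W$ leaves. Each leaf has an edge of probability $p=2^{-d}$ from every clause $(I,a)$ with $\sum_ia_i\equiv r\pmod 2$.

The *type* of $i$ is its number of infected literals. Call $i$ *good* if its type is one, and let $(i,x_i)$ be its infected literal. Call $I$ good if all its members are good.

If $I$ is not good, the number of uninfected clauses of each parity depends only on the types. It is zero if some member has type two. Otherwise it is $2^{j-1}$, where $j$ members have type zero.

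If $I$ is good, only the clause $(I,x|_I)$ is uninfected. Leaves in the group with $r=\sum_{i\in I}x_i$ are then infected with probability $\pi_-=1-(1-p)^{2^{d-1}-1}$. Those in the other group are infected with probability $\pi_+=1-(1-p)^{2^{d-1}}$. Note that $\pi_+-\pi_-\ge p/2$.

*An accurate algorithm predicts parities.* Let $\pi$ be the conditional mean of $f$ given the literals. It has at most $4^N$ possible values. Minimizing the objective of step 3 over these values shows that a sample $X$ of size $O(N/\varepsilon^2)$ has $\mathrm{opt}(X)\le\mathrm{loss}(\pi)+\varepsilon$. For large $N$ we may take $K=N^2$.

Suppose an efficient algorithm achieves $\mathrm{opt}(X)+\varepsilon$ with an output $\hat f\in[0,1]^V$ and a sample of size $k\le N^{c_0d/2}$. Given the literals, the leaves are independent. Condition on the literals and on the algorithm's coins. Hoeffding's lemma and (1) then give
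$$|\mathbb E\langle f-\pi,\hat f-\pi\rangle|=O(\sqrt{nk\ln n})=o(m).$$
Thus $\mathbb E\|\hat f-\pi\|^2\le3\varepsilon m\le9\varepsilon WN_d$.

Guess the parity of a good $I$ to be the bit whose group has the smaller average of $\hat f$. Each wrong guess contributes at least $Wp^2/8$ to the squared error. So at most $72\varepsilon4^dN_d\le2^{-d}N_d/4$ guesses are wrong in expectation. The expected number of good sets is $2^{-d}N_d$.

*The sample can be simulated from equations.* The types and $|C|$ are jointly independent of $x$, since changing $x$ only permutes literals, clauses and groups. So we can draw them ourselves.

With probability $1-o(1)$, at least $N/3$ indices are good, and each group's infected fraction is within $N^{-4d}$ of its conditional mean. Given the literals and all group counts, the sample is then within total variation $o(1)$ of independent draws of the following kind: choose a group with probability proportional to $\pi$, and then a uniform leaf in it.

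In such a draw, the law of $I$ depends only on the types, and it is uniform among good sets. If $I$ is not good, the law of $r$ also depends only on the types. If $I$ is good, then $r+1$ is its parity flipped with probability $\pi_-/(\pi_-+\pi_+)\in(1/4,1/2)$. We produce such a draw by taking the next equation whose set is good and adding noise. With high probability this uses $O(3^dk)+N\le N^{c_0d}-1$ equations.

Run the algorithm on the simulated sample, and read one more equation. If its set is good, accept when its bit equals our guess. Otherwise toss a coin. Uniform bits are accepted with probability $1/2\pm o(1)$. True equations are accepted with probability at least $1/2+2^{-d}/8-o(1)$. This contradicts the assumption. Since $N^{c_0d/2}=K^{\Omega(\log(1/\varepsilon))}$, the theorem follows. ∎

## V. Cascades on Undirected Networks

In an undirected network, each edge has one coin for both directions. Let $y\in\{0,1\}^V$ indicate the reported nodes.

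**Theorem 4.** *Let $G$ be undirected, $D=\infty$ and $\varepsilon\in(0,1)$. If $X$ has budget $K$ and $\rho m\ge2000\,\varepsilon^{-3}\sqrt{Km}$, then some affine function of $y$ has loss at most $\mathrm{opt}(X)+\varepsilon$. A predictor with loss at most $\mathrm{opt}(X)+2\varepsilon$ can be found in time polynomial in $n$ and $1/\varepsilon$.*

**Algorithm.** Simulate pairs $(y,f)$. Fit $f$ by least squares with an affine function of $y$ whose coefficients lie in $[-n,n]$. Apply it to the real reports and clip the result to $[0,1]^V$.

*Correctness.* Put $\kappa=K/m\le1$. The proof has three steps.

*(1) A nearby configuration that is independent of $X$.* Explore $C$ by a fixed rule, each time querying a new edge between a discovered and an undiscovered node. Let $p_t$ be the prior probability of the $t$-th queried edge. Let $q_t$ be its probability of being open given $X$ and the earlier answers.

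Define a second configuration $\omega'$ on this edge by the maximal coupling of $\mathrm{Bernoulli}(q_t)$ and $\mathrm{Bernoulli}(p_t)$. On unqueried edges, draw $\omega'$ afresh. Given $X$ and the past, each edge of $\omega'$ has its prior law. So $\omega'$ is independent of $X$.

Let $\Delta$ count the queried edges on which $\omega$ and $\omega'$ disagree. Then $\mathbb E\Delta=\mathbb E\sum_t|q_t-p_t|$. Each open queried edge discovers a node, so $\mathbb E\sum_tq_t\le m$. By the chain rule, $\mathbb E\sum_t\mathrm{KL}(q_t\|p_t)$ is the mutual information between $X$ and the answers, and is at most $K$.

Since $\mathrm{KL}(q\|p)\ge(q-p)^2/(2\max\{p,q\})$, Cauchy–Schwarz gives $(\mathbb E\Delta)^2\le2K(m+\mathbb E\Delta)$. Hence
$$\mathbb E\Delta\le3\sqrt\kappa\,m.$$

*(2) Pieces.* Let $M=\lfloor\varepsilon/(54\sqrt\kappa)\rfloor$, which is at least one because $\rho\le1$. Call a component of $\omega'$ *small* if it has fewer than $M$ nodes. Partition every other component into *pieces* of between $M$ and $3M$ nodes that lie in pairwise edge-disjoint open trees. To do so, move up a spanning tree and bundle unassigned nodes whenever their number reaches $M$. Join the final remainder to the last piece.

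Let $\Pi$ be the orthogonal projection onto the span of the indicators of the pieces. Let $u$ be the indicator of the $\omega'$-component of $s$ if that component is small, and zero otherwise. Both depend only on $\omega'$.

The vector $r=f-\Pi f-u$ has entries in $[-1,1]$. It can be nonzero only on the following sets.

- A piece, or the small component of $s$, that meets both $C$ and $V\setminus C$. Its tree contains an edge leaving $C$. This edge was queried and is closed in $\omega$.
- Another small component that meets $C$. The edge by which the exploration first entered it is open in $\omega$ and closed in $\omega'$.

Different sets yield different disagreements. So $\mathbb E\|r\|^2\le3M\,\mathbb E\Delta\le\varepsilon m/6$.

*(3) A fixed subspace.* The matrix $\bar\Pi=\mathbb E\Pi$ is positive semidefinite, with diagonal entries at most $1/M$. Put $\theta=\varepsilon/6$, and let $Q$ project onto the eigenspaces of $\bar\Pi$ with eigenvalue at least $\theta$. Then $Q\preceq\bar\Pi/\theta$, so $Q_{vv}\le1/(\theta M)$.

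Let $b=\mathbb E[f\mid X]$, $\bar u=\mathbb Eu$ and $g=(\mathrm{Id}-Q)(b-\bar u)$. The vector $g$ is a function of $X$, and $\omega'$ is independent of $X$. Hence $\mathbb E\|\Pi g\|^2=\mathbb E\,g^{\mathsf T}\bar\Pi g\le\theta\,\mathbb E\|g\|^2$, and
$$\mathbb E\|g\|^2=\mathbb E\langle g,f-u\rangle=\mathbb E\langle\Pi g,f\rangle+\mathbb E\langle g,r\rangle\le2\sqrt{\mathbb E\|g\|^2}\,\sqrt{\varepsilon m/6}.$$
So $\mathbb E\|g\|^2\le2\varepsilon m/3$.

Now take $\hat f=\bar u+Q(y/\rho-\bar u)$. Its error is
$$f-\hat f=(\mathrm{Id}-Q)(f-b)+g+Q(f-y/\rho).$$
The three terms are orthogonal in expectation. Given $C$, the entries of $f-y/\rho$ are independent and centered, with variances at most $f(v)/\rho$. Therefore
$$\mathrm{loss}(\hat f)\le\mathrm{opt}(X)+\frac{2\varepsilon}3+\frac1{\rho\theta M}.$$
Since $M\ge\varepsilon/(108\sqrt\kappa)$, the last term is at most $\varepsilon/3$.

*Complexity.* We have $\rho\ge1/\sqrt n$, so the coefficients of $\hat f$ lie in $[-n,n]$. The loss of an affine predictor is a convex quadratic determined by the first and second moments of $(y,f)$. Polynomially many simulations estimate these moments to any inverse-polynomial accuracy, except with probability $\varepsilon/(2n)$. The fitted predictor thus loses at most a further $\varepsilon$. ∎

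## VI. Conclusion

We have shown that efficient algorithms can infer a cascade from random reports nearly as well as any estimator with limited information. Table I lists the results.

| Network | Depth | Guarantee | Reports | Time |
|---|---|---|---|---|
| directed | $D$ | recall within $\varepsilon$, constant precision | $O(K\log n)$ | $n^{O(D)}$ |
| directed | $D$ | recall within $\varepsilon$, precision near one | $O(K\log n)$ | $n^{O(D)}$ |
| directed | $D\ge3$ | loss within $\varepsilon$ | $K^{\Theta_D(\log(1/\varepsilon))}$ | $(Kn)^{O_D(\log(1/\varepsilon))}$ |
| undirected | any | loss within $\varepsilon$ | $O(\sqrt{Km})$ | $\mathrm{poly}(n)$ |

*Table I: Cost of competing with a rival of budget $K$. Constant factors depend on $D$, $\alpha$ and $\varepsilon$. The first two rows assume the corresponding precision of the rival. The lower bound in the third row is conditional.*

Our guarantees concern the set of infected nodes. Applying Theorem 1 with each depth $t\le D$, to the reports stamped by time $t$, also locates these nodes in time. We make no claim about who infected whom.

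Two questions remain open. Does Theorem 1 hold for directed cascades of unbounded depth? Can $\sqrt{Km}$ in Theorem 4 be replaced by $K\,\mathrm{polylog}\,n$?
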